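\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\declaretheorem[name=Proposition,sibling=thm]{prop}
\declaretheorem[name=Lemma,sibling=thm]{lem}
\newtheorem{definition}{Definition}
\newcommand{\parbold}[1]{\vspace{.25em}\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Test-optional Policies Across Schools:\\ Portfolio Fairness and the Value of a Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single college can use test scores and remain fair to students without test access, by simulating the missing scores. Students, however, apply to many colleges. We ask what a test is worth if, for every portfolio of applications, access must not change the chance of receiving an offer. We study a Gaussian model in which comparable schools follow a common policy, know who had access, and read each application with independent noise. Worth is measured by the mean skill of admitted students. If schools randomize separately, the test is worth nothing: every fair policy that uses scores is strictly worse than ignoring them. If fairness covers only portfolios of at most $m$ schools, the gain is at most $m^{-2/\rho+o(1)}$, where $\rho$ is the reliability of a school's own reading, and precise tests approach this exponent. If schools share a lottery, we find an optimal fair policy in closed form. The test then helps if and only if the fraction of students with access exceeds $\rho$, whatever the precision of the test and the selectivity of the schools.
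\end{abstract}

\section{Introduction}

\begin{quote}
[A]pplicants will not be penalized or put at a disadvantage if they choose not to submit SAT or ACT scores. (University of Southern California, quoted by \citealp{dessein})
\end{quote}
Hundreds of colleges have made promises of this kind. \citet{liugarg} give them a formal meaning: among students who otherwise look alike, outcomes should have the same distribution with and without access to the test. They show that a school that knows who had access can meet this standard and still use scores. It \emph{re-samples}, drawing each missing score from its distribution given the rest of the application.

Their analysis concerns one school, whereas a student's prospects depend on all the schools to which they apply. A real score goes with the student to every school. A simulated score does not. Suppose that six schools each admit the top tenth of scorers and have no other information. A student with access who applies to all six gets an offer with probability $10\%$. Under re-sampling, a student without access gets one with probability $1-0.9^6\approx47\%$. The schools could close this gap by cutting the lottery odds to about $1.7\%$, but that would heavily penalize a student without access who applies to only one school.

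It is known that fair decisions can combine into an unfair system, and \citet{castera} name optional testing as one cause. We take up the design problem that this leaves: \emph{If schools must be fair for every portfolio of applications, how much can they still gain from the test?}

We extend the Gaussian model of \citet{liugarg} to many comparable schools that know who had access and follow a common policy. All schools see the same test score. Each also forms its own noisy reading of the application, which explains a fraction $\rho$ of the variance in skill. We maximize the mean skill of admitted students over all policies, including randomized and non-monotone ones. The answer depends on whether the schools can share a lottery number for each student.

Without a shared lottery, the test has \textbf{no value}. A fair policy may use scores, but if it does, it admits a strictly weaker class than a cutoff on the school's own reading (Theorem~\ref{thm:useless}). Thus the positive result for one school is lost even though no student acts strategically. If students send at most $m$ applications, a polynomially small gain survives. It is at most $m^{-2/\rho+o(1)}$ for every test, and sufficiently precise tests come arbitrarily close to this exponent (Theorem~\ref{thm:rate}).

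With a shared lottery, there is a \textbf{threshold in the access rate} $\alpha$. Measure the quality of a class by the squared correlation with skill that a Gaussian index would need in order to select an equally skilled class. Then the best fair policy keeps exactly the fraction
\[
\left(\frac{\max\{\alpha-\rho,\,0\}}{1-\rho}\right)^{2}
\]
of the improvement that universal testing would bring (Theorem~\ref{thm:shared}). This fraction depends neither on the precision of the test nor on the admission rate. The policy that attains it is not re-sampling, which is unfair even when all schools use the same draw.

After reviewing related work, we set up the model in Section~\ref{sec:model}. Section~\ref{sec:separate} treats separate lotteries and Section~\ref{sec:shared} a shared one. Section~\ref{sec:discussion} discusses limitations, and the appendix contains all proofs.

\subsection*{Related work}

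\parbold{Optional testing}
\citet{garglimonachou} study the trade-off between information and access when a school drops its test. \citet{liugarg} add optional reporting; the idea of fairness with respect to access and the re-sampling policy are theirs. \citet{dessein} explain test-optional admissions as a response to social pressure. These works do not constrain the joint distribution of a student's offers.

\parbold{Fairness with many decision makers}
\citet{dwork} show that fairness can fail under composition. Two later papers are closest to ours. \citet{castera} prove that, in a matching market, a group is more likely to be unmatched when its rankings are more correlated across colleges, and they observe that standardized tests raise this correlation. \citet{gradwohl} measure fairness by the chance of at least one offer, as we do, and compute how far individually fair firms can be from it. Proposition~\ref{prop:resample} is an instance of the effect that these papers identify. Our contribution is to optimize over all policies that remove the effect. To our knowledge, the impossibility theorem, the exponent $2/\rho$ and the threshold $\alpha=\rho$ are new.

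Common and independent evaluations are also compared in work on algorithmic monoculture \citep{kleinberg,peng}, and common and independent lotteries in work on tie-breaking \citep{apr,ashlagi}. \citet{kumar} study interventions on the bias and alignment of evaluators.

\parbold{Techniques}
The idea that parties without shared randomness have limited power to correlate their outputs goes back to \citet{witsenhausen}. Our two lemmas are forms of known Gaussian inequalities: the reverse Bobkov inequality \citep{bakry,barthe} and the one-dimensional case of the comparison theorem of \citet{borell85}. We include short proofs. The duality between moment matching and polynomial approximation is familiar from statistics \citep{lepski,tian}.

\section{Model}\label{sec:model}

\parbold{Students.}
We consider a unit mass of students who agree on the non-test features that all schools see, such as grades. In the model of \citet{liugarg}, skill is normal within such a cohort, and we rescale it so that $q\sim\N(0,1)$. School $j$ forms its own \emph{reading} of the rest of the application, for example from an interview or an essay. The reading and the test score are
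\[
\theta_j=q+\sigma\epsilon_j,\qquad T=q+\tau\eta,\qquad \sigma,\tau>0,
\]
where $q,\eta,\epsilon_1,\epsilon_2,\dots$ are independent standard normals. Their \emph{reliabilities} are
\[
\rho=\frac1{1+\sigma^2},\qquad w=\frac1{1+\tau^2}.
\]
Independently of these variables, a student has test access ($Z=1$) with probability $\alpha\in(0,1)$.

\parbold{Schools.}
There is an unlimited number of comparable schools. School $j$ observes $\theta_j$ and $Z$, and also $T$ if $Z=1$. All schools may also observe a student's \emph{lottery number} $W$, which has any distribution they choose and is independent of the variables above. A \emph{policy} is a pair of measurable rules
\[
x_1(\theta_j,T,W)\in[0,1],\qquad x_0(\theta_j,W)\in[0,1],
\]
giving the probability of an offer with and without access. Each school carries out the policy with its own coins. A policy is \emph{separate} if it does not use $W$.

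A student's \emph{propensity} is their chance of an offer before a school's reading is drawn:
\[
U_1=\E[x_1\mid q,T,W],\qquad U_0=\E[x_0\mid q,W].
\]
Given $(q,T,W)$ and $Z=z$, offers are independent across schools, each with probability $U_z$.

\parbold{Merit.}
The fair policies defined below have a common admission rate $r=\E U_1=\E U_0$, which we take in $(0,1)$. The \emph{merit} of a policy is
\[
M=\alpha M_1+(1-\alpha)M_0,\qquad M_z=\E[qU_z],
\]
so $M/r$ is the mean skill of the students whom a school admits.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I(u)=\varphi(\Phi^{-1}(u))$, with $I(0)=I(1)=0$. Our benchmark is the \emph{test-blank cutoff}, which admits a student if and only if $\theta_j\ge c$. Its propensity, rate and merit are
\[
V_c=\Phi\Big(\frac{q-c}{\sigma}\Big),\qquad r=\Phi(-c\sqrt\rho),\qquad M=\sqrt\rho\,I(r).
\]
More generally, a cutoff with rate $r$ on a Gaussian index that has correlation $R$ with skill has merit $R\,I(r)$.

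\subsection*{What does the promise mean across schools?}

\begin{definition}
A policy is \textbf{$m$-fair} if, for every set of at most $m$ schools, the probability of at least one offer from the set is the same given $Z=1$ and given $Z=0$. It is \textbf{portfolio fair} if it is $m$-fair for every $m$.
\end{definition}

The probability of no offer from $k$ schools is $\E(1-U_z)^k$. So a policy is $m$-fair exactly when
\begin{equation}\label{eq:moments}
\E U_1^k=\E U_0^k,\qquad k=1,\dots,m .
\end{equation}
Since moments determine a distribution on $[0,1]$, it is portfolio fair exactly when $U_1$ and $U_0$ have the same distribution. In that case the whole set of offers has the same distribution in both groups. Access then makes no difference to where a student enrolls, whatever fixed ranking of the schools they hold.

\subsection*{Discussion}

We assume that schools know $Z$ and receive every available score. This is the setting of the positive result of \citet{liugarg}, and in it schools can require a score from those with access.

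Our fairness notion conditions on the features common to all schools, but not on any school's reading. For one school it is therefore weaker than the \emph{observable fairness} of \citet{liugarg}, which here requires that $\Pr(\text{offer from }j\mid\theta_j,Z)$ not depend on $Z$. This makes our upper bounds stronger. Proposition~\ref{prop:both} imposes both notions.

A common policy is a mild restriction in a large market. If a continuum of schools use different policies, then $m$ schools drawn at random behave like $m$ schools using the average policy. Our upper bounds then apply to average merit at the average rate. Proposition~\ref{prop:finite} covers finitely many schools with different policies.

\section{When schools do not share a lottery}\label{sec:separate}

We begin with re-sampling. A school applies a cutoff to $\E[q\mid\theta_j,T]$, replacing a missing score by $\rho\theta_j+\zeta_j$, where $\zeta_j\sim\N(0,1-\rho+\tau^2)$ is a random draw. Given $\theta_j$, the replacement has the same distribution as $T$.

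\begin{restatable}{prop}{propresample}\label{prop:resample}
Under re-sampling, a student without access is strictly more likely than a student with access to receive an offer from any given set of $k\ge2$ schools. This holds both when the draws $\zeta_j$ are independent and when they are all equal.
\end{restatable}

Even with a common draw, a simulated score repeats the noise in the school's own reading, and so the schools disagree more about students without access. One might hope to repair this by changing the weight on the score or the distribution of the draws. Our first theorem shows that no separate policy can do so and still gain from the test.

\begin{restatable}[No value without a shared lottery]{thm}{thmuseless}\label{thm:useless}
Consider a separate, portfolio fair policy with rate $r\in(0,1)$. Let $h:[0,1]\to\R$ be continuous and strictly increasing, and choose $c$ so that $\E h(V_c)=\E h(U_0)$. Then
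\[
\E[q\,h(U_z)]\le\E[q\,h(V_c)]\qquad\text{for }z=0,1 .
\]
The inequality for $z=1$ is strict unless $x_1(\theta,T)=\one\{\theta\ge c\}$ almost everywhere. In particular, $M\le\sqrt\rho\,I(r)$, with strict inequality if the policy uses the score.
\end{restatable}

The function $h$ lets the theorem cover enrollment as well as admission. Suppose each student applies to $k$ schools and enrolls if admitted anywhere, and take $h(u)=1-(1-u)^k$. Then the test-blank cutoff that fills the same number of seats enrolls at least as much skill from each group.

The idea of the proof is that a noisy reading limits how fast $U_0$ can change with skill, and so limits how dispersed $U_0$ can be. Fairness passes this limit on to $U_1$. Given the distribution of $U_1$, the best that a test can do is to give the highest propensities to the most skilled students. The test-blank cutoff already does this, and it has the greatest dispersion allowed.

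\subsection{Short application lists}

Theorem~\ref{thm:useless} uses portfolios of every size. Let
\[
G_m(\tau)=\sup\{M:\text{the policy is separate, is $m$-fair, and has rate }r\}-\sqrt\rho\,I(r)
\]
be the value of the test when students apply to at most $m$ schools.

\begin{restatable}[Rate of decay]{thm}{thmrate}\label{thm:rate}
Fix $\sigma>0$ and $\alpha,r\in(0,1)$, and let $\varepsilon>0$.
\begin{itemize}
\item[(i)] For all large $m$, we have $G_m(\tau)\le m^{-2/\rho+\varepsilon}$ for every $\tau>0$.
\item[(ii)] For every $\tau>0$ there is $C<\infty$ such that $G_m(\tau)\ge m^{-C}$ for all large $m$.
\item[(iii)] There is $\tau_0>0$ such that, for every $\tau\in(0,\tau_0]$, we have $G_m(\tau)\ge m^{-2/\rho-\varepsilon}$ for all large $m$.
\end{itemize}
\end{restatable}

By \eqref{eq:moments}, portfolios of size $m$ test the distribution of propensities against polynomials of degree $m$. Near $0$ and $1$, these polynomials resolve distances down to about $m^{-2}$. Under the cutoff, a fraction $m^{-2\sigma^2+o(1)}$ of students have propensities that close to an endpoint. The test can shift each of their propensities by about $m^{-2}$, which gives the exponent $2+2\sigma^2=2/\rho$. For the upper bound we construct a convex polynomial that acts as a Lagrange multiplier. For the lower bounds we show that the optimal multiplier is almost affine near $0$, so it cannot price this shift.

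The exponent always exceeds $2$. If a school's reading explains half the variance of skill, the gain is at most $m^{-4+o(1)}$. The bound falls faster when readings are less reliable, which is when a single school would value the test most.

A slower but non-asymptotic bound holds when finitely many schools may all act differently.

\begin{restatable}{prop}{propfinite}\label{prop:finite}
Suppose that there are $n$ schools, each with its own separate policy of rate $r$. Suppose also that, for every set of these schools, the probability of at least one offer does not depend on $Z$. Then their average merit is at most $\sqrt\rho\,I(r)+4\alpha\sigma/(3n)$.
\end{restatable}

\section{When schools share a lottery}\label{sec:shared}

A shared lottery lets schools agree about students without access as often as they agree about students with a score. This agreement is based on noise, so it lowers the merit of one group while the test raises the merit of the other. The following policy balances the two effects. Write $y_+=\max\{y,0\}$.

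\begin{definition}[Shared-lottery policy]
Let
\[
b=\frac{w\,(\alpha-\rho)_+}{\rho\,(1-\alpha w)},\qquad W\sim\N\big(0,\;2b+b^2/w\big).
\]
School $j$ gives the index $\theta_j+bT$ to a student with access and the index $\theta_j+W$ to a student without access. It admits the fraction $r$ of students with the highest indices.
\end{definition}

\begin{restatable}[Optimal fair policy]{thm}{thmshared}\label{thm:shared}
For every $r\in(0,1)$, the shared-lottery policy is portfolio fair and maximizes merit among all portfolio fair policies with rate $r$. Its merit is $R\,I(r)$, where
\[
R^2=\rho+\frac{w\,(\alpha-\rho)_+^2}{1-\rho w}.
\]
In particular, some portfolio fair policy has higher merit than the test-blank cutoff with the same rate if and only if $\alpha>\rho$.
\end{restatable}

The upper bound uses only one consequence of fairness, that $\Lambda=\E I(U_z)$ is the same in both groups. This number measures how much is left to luck at an individual school. It is zero when all schools always agree and largest when their decisions are independent. Merit without access is at most $\Lambda/\sigma$, since the only way to select on skill is to follow a noisy reading. Merit with access obeys a bound that falls as $\Lambda$ rises. The proof combines these bounds with one that accounts for the noise in the test.

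Setting $\alpha=1$ in the formula gives the squared correlation between $q$ and $\E[q\mid\theta_j,T]$, the optimum under universal testing. This yields the fraction stated in the introduction. For example, if $\rho=1/2$ and three quarters of students have access, fair schools keep one quarter of the test's contribution to $R^2$. If half have access, they keep none.

The index does not depend on $r$. Schools of different selectivity can therefore apply their own cutoffs to it, and portfolios that mix such schools remain fair. The threshold is also unchanged if each school must in addition be fair given its own reading.

\begin{restatable}{prop}{propboth}\label{prop:both}
Fix $r\in(0,1)$. There is a policy with rate $r$ that is portfolio fair, is observably fair at each school, and has merit above $\sqrt\rho\,I(r)$ if and only if $\alpha>\rho$.
\end{restatable}

\section{Discussion}\label{sec:discussion}

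Our formulas rely on normal distributions, on readings that are independent given skill, and on access being independent of skill within a cohort. Theorem~\ref{thm:useless} covers enrolled students, but our other results on merit concern admitted students. The best use of a shared lottery may differ when the objective is enrollment. Theorem~\ref{thm:rate} is asymptotic, and the policies behind its lower bounds need not be monotone in the score. It does not determine the exact exponent for a fixed noisy test.

Like \citet{liugarg}, we define fairness as exact equality. Schools that wish only to avoid harming students without access can re-sample, if they accept that having access then lowers a student's chance of an offer (Proposition~\ref{prop:resample}). We leave approximate fairness open.

\parbold{Policy implications}
In our model, schools that randomize separately cannot be fair for all portfolios and also benefit from the test. They need a random number attached to each applicant, which a common application platform could provide. Even then, a better test cannot make up for limited access. Until the access rate exceeds the reliability of the schools' own readings, it is optimal to ignore scores.

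\appendix
\section{Proofs}

\parbold{Notation and basic facts.}
We write $\E[Y;B]=\E[Y\one_B]$, use $\|\cdot\|$ for the supremum norm (on $[0,1]$ for polynomials), and let $\theta$ denote a generic reading. Put $s=\E[q\mid T]=wT$ and $v=1-w$. Then $s\sim\N(0,w)$ and $q-s\sim\N(0,v)$ are independent.

The function $I$ satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$. By concavity,
\begin{equation}\label{eq:Ilower}
I(u)\ge2\varphi(0)\min\{u,1-u\}\ge\tfrac34\,u(1-u).
\end{equation}
If $\xi$ is standard normal and $X\in[0,1]$ is any random variable, then
\begin{equation}\label{eq:np}
\E[\xi X]\le I(\E X),
\end{equation}
with equality exactly when $X$ is almost surely the indicator of an upper half-line in $\xi$. To see this, choose $t$ with $\Pr(\xi\ge t)=\E X$ and take expectations in $(\xi-t)(\one\{\xi\ge t\}-X)\ge0$. Taking $\xi=\sqrt\rho\,\theta$ shows that every policy with rate $r$ has
\begin{equation}\label{eq:M0}
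M_0=\rho\,\E[\theta\,x_0(\theta,W)]\le\sqrt\rho\,I(r).
\end{equation}

\begin{lem}\label{lem:bobkov}
Let $Y\sim\N(0,a^2)$ and $U\in[0,1]$ have any joint distribution, and let $d>0$. Then
\[
\E[YU]+d\,\E I(U)\le\sqrt{a^2+d^2}\;I(\E U).
\]
\end{lem}

\begin{proof}
Let $\xi$ be standard normal and independent of $(Y,U)$, and put $X=\one\{\xi\ge-\Phi^{-1}(U)\}$. Then $\E[X\mid Y,U]=U$ and $\E[\xi X\mid Y,U]=I(U)$. So the left side equals $\E[(Y+d\xi)X]$. Since $Y+d\xi\sim\N(0,a^2+d^2)$, the claim follows from \eqref{eq:np}.
\end{proof}

\begin{lem}\label{lem:reading}
Let $x:\R\to[0,1]$ be measurable and let $U(y)=\E\,x(y+\sigma\epsilon)$, with $\epsilon$ standard normal.
\begin{itemize}
\item[(a)] $|U'|\le I(U)/\sigma$.
\item[(b)] Suppose $\E h(U(q))=\E h(V_c)$ for some $c\in\R$ and some continuous, strictly increasing $h$. Then there are a nondecreasing $U^*:\R\to(0,1)$ and a point $y_0\in\R$ such that $U^*(q)$ has the distribution of $U(q)$, $U^*(q)\ge V_c$ when $q<y_0$, and $U^*(q)\le V_c$ when $q>y_0$.
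\item[(c)] If $\E U(q)=\E V_c$, then $\E\Psi(U(q))\le\E\Psi(V_c)$ for every continuous convex $\Psi$ on $[0,1]$ that is differentiable on $(0,1)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $U'(y)=\E[\epsilon\,x(y+\sigma\epsilon)]/\sigma$. Apply \eqref{eq:np} with $\xi=\pm\epsilon$.

(b) The hypothesis rules out $x=0$ and $x=1$ almost everywhere, so $0<U<1$. By (a), $g=\Phi^{-1}\circ U$ is $(1/\sigma)$-Lipschitz. Let
\[
g^*(y)=\inf\{t:\Pr(g(q)\le t)\ge\Phi(y)\},\qquad U^*=\Phi\circ g^* .
\]
Then $U^*$ is nondecreasing and $U^*(q)$ has the distribution of $U(q)$. The Gaussian isoperimetric inequality \citep{borell75} states that the $d$-neighborhood of a set of Gaussian measure at least $\Phi(y)$ has measure at least $\Phi(y+d)$. Applied to $\{g\le g^*(y)\}$, it gives $g^*(y+d)\le g^*(y)+d/\sigma$ for $d>0$. So $g^*(y)-(y-c)/\sigma$ is continuous and nonincreasing. It cannot be everywhere positive or everywhere negative, because $\E h(U^*(q))=\E h(V_c)$. Take $y_0$ to be one of its zeros.

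(c) Apply (b) with $h(u)=u$. Convexity and the sign pattern in (b) give
\[
\Psi(V_c)-\Psi(U^*(q))\ge\Psi'(U^*(q))\,(V_c-U^*(q))\ge\Psi'(U^*(y_0))\,(V_c-U^*(q)).
\]
The last expression has mean zero.
\end{proof}

\propresample*

\begin{proof}
The posterior mean is a positive multiple of $\theta_j+b_0T$, where $b_0=\sigma^2/\tau^2$. Without access this index becomes $(1+b_0\rho)\theta_j+b_0\zeta_j$. In each group the $k$ indices form a nondegenerate, exchangeable, centered Gaussian vector, and the variances are the same in both groups. The difference between two schools' indices has variance $2\sigma^2$ with access and at least $2\sigma^2(1+b_0\rho)^2$ without. So the common correlation is strictly lower without access.

By the identity of \citet{plackett}, the derivative of a Gaussian distribution function in an off-diagonal covariance is its mixed derivative in the two corresponding coordinates, which is positive. Hence the probability that all $k$ indices fall below the cutoff is strictly lower without access.
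\end{proof}

\thmuseless*

\begin{proof}
The cutoff $c$ exists because $h(0)<\E h(U_0)<h(1)$. Since $\E q=0$, we may assume $h(0)=0$. Take $U^*$ and $y_0$ from Lemma~\ref{lem:reading}(b), applied to $x_0$. By fairness, $U_1$, $U_0$ and $U^*(q)$ have the same distribution. Each event $\{h(U^*(q))>t\}$ is an upper half-line in $q$, so \eqref{eq:np} gives
\begin{equation}\label{eq:layer}
\E[q\,h(U_z)]=\int_0^{h(1)}\E[q;\,h(U_z)>t]\,dt\le\int_0^{h(1)}I\big(\Pr(h(U_z)>t)\big)\,dt=\E[q\,h(U^*(q))].
\end{equation}
The variable $D=h(V_c)-h(U^*(q))$ has mean zero and satisfies $(q-y_0)D\ge0$. Hence $\E[qD]\ge0$, which proves the inequality.

Suppose that equality holds for $z=1$. Then $D=0$ almost surely, so $U^*(q)=V_c$. Equality in \eqref{eq:layer} shows that, for almost every $t$, the events $\{h(U_1)>t\}$ and $\{h(V_c)>t\}$ agree almost surely. So $U_1=V_c$ almost surely. The pair $(q,T)$ has a positive density on $\R^2$. Therefore, for almost every score $t$, the bounded functions $x_1(\cdot,t)$ and $\one\{\cdot\ge c\}$ have the same convolution with $\N(0,\sigma^2)$. By completeness of the Gaussian location family, they agree almost everywhere. The last claim of the theorem is the case $h(u)=u$.
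\end{proof}

\thmrate*

\begin{proof}
Let $c$ be the cutoff with rate $r$, and write $V=V_c$ and $L=2\sqrt{\log m}$. For fixed $a>0$ we have $\Phi(-aL+O(1))=m^{-2a^2+o(1)}$. It suffices to prove (i) and (iii) for small $\varepsilon$, with $O(\varepsilon)$ in place of $\varepsilon$ in the exponent. Constants in $O(\varepsilon)$ depend only on $\sigma$, and all estimates are for large $m$.

We use two classical results \citep{devore}. \emph{Jackson's theorem}: an even, $2\pi$-periodic function $F\in C^k$ is within $C_kn^{-k}\|F^{(k)}\|$ of an even trigonometric polynomial of degree at most $n$. \emph{Markov's inequality}: a polynomial $F$ of degree at most $n$ satisfies $\|F'\|\le2n^2\|F\|$ on $[0,1]$. In particular, if $F\ge0$, then $F\ge\|F\|/2$ on an interval of length $1/(4n^2)$ containing any given maximizer.

\parbold{Part (i): a convex polynomial multiplier.}
Let $\ell(u)=c+\sigma\Phi^{-1}(u)$, so that $\ell(V)=q$ and $\ell'=\sigma/I$. Let $\delta=m^{-2+\varepsilon}$ and $e_m=m^{-2/\rho}$. Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$, and put
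\[
f(u)=\chi(u/\delta)\,\chi((1-u)/\delta)\,\frac{\sigma}{I(u)} .
\]
By induction, $(1/I)^{(j)}=p_j(\Phi^{-1})/I^{j+1}$ for a polynomial $p_j$ of degree $j$. On the support of $f$ we have $|\Phi^{-1}|=O(L)$. With \eqref{eq:Ilower} and the product rule, this gives
\[
|f^{(j)}(u)|\le C_jL^j\,(u(1-u))^{-j-1}.
\]

Substitute $u=\sin^2(\vartheta/2)$, so that $(u')^2=u(1-u)$, and let $F(\vartheta)=f(u)$. By the chain rule, $F^{(k)}$ is a sum of terms $f^{(j)}(u)\,u^{(k_1)}\cdots u^{(k_j)}$ with $k_i\ge1$ and $\sum_ik_i=k$. At least $2j-k$ of the $k_i$ equal $1$. So each term is $O(L^k|u'|^{-k-2})$, and $\|F^{(k)}\|=O(L^k\delta^{-k/2-1})$.

An even trigonometric polynomial is a polynomial in $u$ of the same degree. By Jackson's theorem, $f$ is therefore within $O(L^km^{2-\varepsilon k/2})$ of a polynomial of degree at most $m-2$. For a large fixed $k$, this error is below $e_m$. Adding $e_m$ gives a polynomial $p$ with $f\le p\le f+2e_m$ on $[0,1]$. Define
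\[
P(u)=c+\int_{1/2}^up(y)\,dy,\qquad\Psi(u)=\int_0^uP(y)\,dy.
\]
Then $P$ is nondecreasing, $\|P\|=O(L)$, and $|P-\ell|\le e_m$ on $[\delta,1-\delta]$. The polynomial $\Psi$ is convex on $[0,1]$ and has degree at most $m$.

We claim that, for all $u\in[0,1]$,
\begin{equation}\label{eq:gap}
[qu-\Psi(u)]-[qV-\Psi(V)]=\int_V^u(q-P(y))\,dy\le e_m+\delta\,(|q|+\|P\|)\,\one\{V\notin[\delta,1-\delta]\}.
\end{equation}
If $V\in[\delta,1-\delta]$, monotonicity of $P$ bounds the integral by $|q-P(V)|\le e_m$. If $V<\delta$, the part of the integral inside $[0,\delta]$ is at most $\delta(|q|+\|P\|)$. For $y\ge\delta$ we have $P(y)\ge\ell(\delta)-e_m\ge q-e_m$, so the rest is at most $e_m$. The case $V>1-\delta$ is symmetric.

Since $\Pr(V<\delta)=\Phi(c+\sigma\Phi^{-1}(\delta))=\delta^{\sigma^2+o(1)}$, and similarly at the other end, the right side of \eqref{eq:gap} has mean $e_m+\delta^{1+\sigma^2+o(1)}\le m^{-2/\rho+O(\varepsilon)}$. For a separate $m$-fair policy with rate $r$, equation \eqref{eq:moments} and Lemma~\ref{lem:reading}(c) give $\E\Psi(U_1)=\E\Psi(U_0)\le\E\Psi(V)$. Setting $u=U_1$ in \eqref{eq:gap} and taking expectations yields
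\[
M_1\le\sqrt\rho\,I(r)+m^{-2/\rho+O(\varepsilon)}.
\]
Nothing here depends on $\tau$. With \eqref{eq:M0}, this proves (i).

\parbold{Lower bounds: the optimal multiplier.}
From now on $x_0$ is the cutoff rule, so $U_0=V$. Let $\mathcal C$ be the set of vectors $(\E[qU_1],\E U_1,\dots,\E U_1^m)$ obtained from rules $x_1(\theta,T)$. This set is convex. Indeed, Lyapunov's theorem states that an atomless measure with values in $\R^n$ has convex range. So, given two rules and $\lambda\in[0,1]$, there is a set of scores that contributes the fraction $\lambda$ of every coordinate under both rules. Use the first rule on this set and the second elsewhere.

The constant rule $x_1\equiv u$ gives the vector $(0,u,\dots,u^m)$. The moment vector $\mu=(\E V,\dots,\E V^m)$ is interior to the convex hull of the points $(u,\dots,u^m)$. Otherwise a nonconstant polynomial $F$ would satisfy $F\ge\E F(V)$ on $[0,1]$, which is impossible because $V$ has a density. The bounded concave function $\mathrm{val}(y)=\sup\{t:(t,y)\in\mathcal C\}$ therefore has a supergradient at $\mu$.

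Put $\Gamma=\mathrm{val}(\mu)-\E[qV]$. By \eqref{eq:moments}, $G_m(\tau)\ge\alpha\Gamma$. The supergradient defines a new polynomial $\Psi$ of degree at most $m$, not necessarily convex, such that
\begin{equation}\label{eq:dual}
\E[q(U_1-V)]\le\Gamma+\E[\Psi(U_1)-\Psi(V)]\qquad\text{for every rule }x_1(\theta,T),\text{ fair or not.}
\end{equation}
We normalize $\min_{[0,1]}\Psi=0$. Applying \eqref{eq:dual} to the constant rule at a minimizer gives $\E\Psi(V)\le\mathrm{val}(\mu)\le1$.

The density of $V$ is $\sigma\varphi(\ell(u))/I(u)$. Let $J\subset[0,1]$ be an interval of length at least $\gamma m^{-2}$, with $\gamma>0$ fixed. On the middle half of $J$ we have $|\Phi^{-1}(u)|\le(1+o(1))L$, and so $\varphi(\ell(u))\ge m^{-2\sigma^2-o(1)}$. Hence
\begin{equation}\label{eq:interval}
\Pr(V\in J)\ge m^{-2/\rho-o(1)}\big/\max\nolimits_JI .
\end{equation}
Apply this to an interval on which $\Psi\ge\|\Psi\|/2$, and then use Markov's inequality twice. We obtain
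\begin{equation}\label{eq:crude}
\|\Psi\|\le m^{3/\rho},\qquad\|\Psi''\|\le m^{7/\rho}.
\end{equation}

\parbold{Lower bounds: moving offers between two ranges of scores.}
Let $A$ and $A'$ be disjoint events determined by $T$, and put
\[
\nu=\E[V;A],\qquad\lambda=\nu\big/\E[1-V;A'].
\]
In both uses below, $\lambda\le1$. Modify the cutoff rule by rejecting everyone on $A$, and by admitting students below the cutoff with probability $\lambda$ on $A'$. Then $U_1=0$ on $A$, $U_1=V+\lambda(1-V)$ on $A'$, and $U_1=V$ elsewhere. So $\E U_1=\E V$ and $\E|U_1-V|=2\nu$. Inequality \eqref{eq:dual} becomes
\begin{equation}\label{eq:swap}
\Gamma\ge\nu\Delta-H,
\end{equation}
where
\[
\Delta=\E[q\mid\theta<c,A']-\E[q\mid\theta\ge c,A],\qquad H=\E\int_V^{U_1}\big(\Psi'(y)-\Psi'(0)\big)\,dy .
\]
In each of the two remaining parts we show that $\Delta\to\infty$ and $H=o(\nu)$. It follows that $\Gamma\ge\nu$.

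\parbold{Part (ii).}
Let $K=2(\sigma^2+v)/\sigma^2$ and $t=aL$, where $a$ is a large constant. Take
\[
A=\{-Kt-1\le s\le-Kt\},\qquad A'=\{-t-1\le s\le-t\}.
\]
Given $s$, the reading has distribution $\N(s,\sigma^2+v)$, and $\E[q\mid\theta,s]=(\sigma^2s+v\theta)/(\sigma^2+v)$. Uniformly in $s\le c$, we have $\E[\theta\mid\theta\ge c,s]=O(1)$ and $\E[\theta\mid\theta<c,s]=s+O(1)$. Therefore $\Delta=-t+2t+O(1)\to\infty$.

Next, $\Pr(A)\le\Pr(A')$ and $\E[1-V\mid A']\ge1/2$, so $\lambda\le2\E[V\mid A]$. Using $|\Psi'(y)-\Psi'(0)|\le\|\Psi''\|\,y$, we get
\[
|H|\le\|\Psi''\|\,\nu\left(\frac{\E[V^2;A]}{\E[V;A]}+2\,\E[V\mid A']+2\,\E[V\mid A]\right).
\]
Moreover,
\[
\E[V\mid s]=\Phi\Big(\frac{s-c}{\sqrt{\sigma^2+v}}\Big),\qquad
\E[V^2\mid s]\le\Pr(\theta_1+\theta_2\ge2c\mid s)=\Phi\Big(\frac{s-c}{\sqrt{\sigma^2/2+v}}\Big).
\]
So the sum in parentheses is at most $e^{-\kappa t^2}$ for some $\kappa>0$ that depends only on $\sigma$ and $\tau$. Choose $a$ so that this is $o(m^{-7/\rho})$. Then \eqref{eq:crude} gives $H=o(\nu)$. Finally, $\nu=e^{-O(t^2)}=m^{-O(1)}$, which proves (ii).

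\parbold{Part (iii): the multiplier is almost affine near zero.}
We may assume $\Gamma\le m^{-2/\rho}$, since otherwise there is nothing to prove. Choose $\tau_0$ so that $v\le\rho\sigma^2\varepsilon^2/10$ whenever $\tau\le\tau_0$. Then $1/w=1+O(\varepsilon)$, and the event
\[
\G=\{|q-s|\le\sigma\varepsilon L\}
\]
has $\Pr(\G^c)\le2m^{-20/\rho}$. By \eqref{eq:crude}, every integrand below is at most $m^{8/\rho}(1+|q|)$ in absolute value. By H\"older's inequality, $\G^c$ contributes $O(m^{-10/\rho})$ to each unconditional expectation, which is negligible throughout.

Write $y(a)=-\sigma aL$. For fixed $a>0$,
\begin{equation}\label{eq:scales}
V=m^{-2a^2+o(1)}\ \text{ at }q=y(a),\qquad\Pr(s\le y(a))=m^{-2\sigma^2a^2/w+o(1)}.
\end{equation}
Let $B=\{s\le y(1-2\varepsilon)\}$ and $d=-\E[q\mid B]$, so that $d>0$ and $d=O(L)$. Let $u_*$ minimize $\Psi(u)+du$ on $[0,1]$, and put
\[
N(u)=\Psi(u)+du-\Psi(u_*)-du_*.
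\]
Then $0\le N\le m^{4/\rho}$ on $[0,1]$ and $N''=\Psi''$. Apply \eqref{eq:dual} to the rule that equals $u_*$ on $B$ and the cutoff elsewhere. After rearranging,
\[
\E[N(V);B]\le\Gamma+\E[(q+d)V;B]\le m^{-2/\rho+O(\varepsilon)}.
\]
The second inequality uses \eqref{eq:scales} and the fact that $q\le y(1-3\varepsilon)<0$ on $B\cap\G$.

Now let $\delta$ be the value of $V$ at $q=y(1-\varepsilon)$, so that $m^{-2+\varepsilon}\le\delta\le m^{-2+5\varepsilon}$. Since $\{V\le\delta\}\cap\G\subset B$,
\begin{equation}\label{eq:local}
\E[N(V);\,V\le\delta]\le m^{-2/\rho+O(\varepsilon)}.
\end{equation}
To turn this into a pointwise bound, fix an integer $k\ge(4/\rho+3)/\varepsilon$ and let
\[
Q(u)=\left(\frac{\sin(m\vartheta/2)}{m\sin(\vartheta/2)}\right)^{2k},\qquad u=\sin^2(\vartheta/2).
\]
This power of the normalized Fej\'er kernel is a polynomial in $u$ of degree less than $km$. It satisfies $0\le Q\le1=Q(0)$ and $Q(u)\le(m^2u)^{-k}$. In particular, $NQ\le m^{-2}$ on $[\delta/2,1]$.

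If $NQ$ attains its maximum in $[0,\delta/2]$, then $N\ge NQ\ge\|NQ\|/2$ on an interval $J\subset[0,\delta]$ of length $1/(4(k+1)^2m^2)$. Here $\max_JI\le I(\delta)\le m^{-2+O(\varepsilon)}$, so \eqref{eq:interval} and \eqref{eq:local} give $\|NQ\|\le m^{-2+O(\varepsilon)}$. This bound therefore holds wherever the maximum lies.

On $J_0=[0,1/(4k^2m^2)]$ we have $Q\ge1/2$. Differentiate $N=(NQ)/Q$ twice, and apply Markov's inequality to $NQ$ and to $Q$. This gives $|N''|=O(m^4\|NQ\|)$ on $J_0$. So there is $C_1>0$, depending only on $\sigma$, such that
\begin{equation}\label{eq:flat}
|\Psi''|\le m^{2+C_1\varepsilon}\quad\text{on }J_0 .
\end{equation}

\parbold{Part (iii): conclusion.}
Let $a=1+(C_1+2)\varepsilon$ and $\bar u=m^{-2-(C_1+1)\varepsilon}$, and take
\[
A=\{s\le y(a+4\varepsilon)\},\qquad A'=\{y(a+\varepsilon)<s\le y(a)\}.
\]
Restricting to $\{y(a+5\varepsilon)<s\le y(a+4\varepsilon)\}\cap\G$ and using \eqref{eq:scales} shows that $\nu\ge m^{-2/\rho-O(\varepsilon)}$.

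On $(A\cup A')\cap\G$ we have $q\le y(a-\varepsilon)$, and so $V\le\bar u$. Since $\Pr(A)=o(\Pr(A'))$, it follows that $\lambda\le\bar u$. Thus $U_1$ and $V$ both lie in $[0,2\bar u]\subset J_0$ on this event. On that interval \eqref{eq:flat} gives $|\Psi'(y)-\Psi'(0)|\le2m^{-\varepsilon}$. Hence
\[
|H|\le4m^{-\varepsilon}\nu+O(m^{-10/\rho})=o(\nu).
\]
Finally, $q>y(a+2\varepsilon)$ on $A'\cap\G$ and $q\le y(a+3\varepsilon)$ on $A\cap\G$. Both conditioning events in $\Delta$ have probability at least $\nu$, so $\Delta\ge\sigma\varepsilon L-o(1)\to\infty$. By \eqref{eq:swap}, $\Gamma\ge\nu\ge m^{-2/\rho-O(\varepsilon)}$.
\end{proof}

\propfinite*

\begin{proof}
Let $S$ be the fraction of the $n$ schools that would admit a student. By inclusion--exclusion, the set of offers has the same distribution in both groups, and hence so does $S$.

First condition on $Z=0$. Given $q$, offers are independent. The mean $\bar U=\E[S\mid q]$ is the propensity of the average of the $n$ rules, and $\mathrm{Var}(S\mid q)\le\bar U(1-\bar U)/n$. By \eqref{eq:Ilower}, $I''(y)\ge-4/(3y(1-y))$. The binary relative entropy $\mathrm{KL}(y\|u)$ has second derivative $1/(y(1-y))$ in $y$ and is at most $(y-u)^2/(u(1-u))$. Therefore
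\[
I(y)\ge I(u)+I'(u)(y-u)-\frac{4(y-u)^2}{3u(1-u)}.
\]
Let $c$ be the cutoff with rate $r$. Set $y=S$ and $u=\bar U$, take expectations, and apply Lemma~\ref{lem:reading}(c) with $\Psi=-I$:
\[
\E I(S)\ge\E I(\bar U)-\frac4{3n}\ge\E\varphi\Big(\frac{q-c}\sigma\Big)-\frac4{3n}=\sigma\sqrt\rho\,I(r)-\frac4{3n}.
\]

The same bound holds given $Z=1$. For that group, Lemma~\ref{lem:bobkov} gives $\E[qS]+\sigma\,\E I(S)\le I(r)/\sqrt\rho$. Since $1-\sigma^2\rho=\rho$, we obtain $\E[qS\mid Z=1]\le\sqrt\rho\,I(r)+4\sigma/(3n)$. Combine this with \eqref{eq:M0}.
\end{proof}

\thmshared*

\begin{proof}
\parbold{The policy is fair and has the stated merit.}
The index at school $j$ is $(q+bT)+\sigma\epsilon_j$ with access and $(q+W)+\sigma\epsilon_j$ without. Both terms in parentheses have distribution $\N(0,1+2b+b^2/w)$ and are independent of the $\epsilon_j$. So the indices have the same joint distribution in both groups, and the policy is portfolio fair.

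Each index has variance $D=1/\rho+2b+b^2/w$. Its covariance with $q$ is $1+b$ with access and $1$ without. Hence $M=(1+\alpha b)\,I(r)/\sqrt D$. If $\alpha\le\rho$, then $b=0$ and $M=\sqrt\rho\,I(r)$. If $\alpha>\rho$, put $\gamma=(1-\rho w)/(\rho(1-\alpha w))$. Then $1/\rho+b=\gamma$ and $1+b/w=\alpha\gamma$, so $D=\gamma(1+\alpha b)$. Therefore
\[
\frac{(1+\alpha b)^2}{D}=\frac{1+\alpha b}{\gamma}=\frac{\rho-2\alpha\rho w+\alpha^2w}{1-\rho w}=\rho+\frac{w(\alpha-\rho)^2}{1-\rho w}.
\]

\parbold{No fair policy does better when $\alpha\ge\rho$.}
Take any portfolio fair policy with rate $r$, and let $\Lambda=\E I(U_1)=\E I(U_0)$. With $T$ and $W$ held fixed, Lemma~\ref{lem:reading}(a) gives $|\partial_qU_z|\le I(U_z)/\sigma$. Given $W$, skill has distribution $\N(0,1)$. Given $(T,W)$, it has distribution $\N(s,v)$. Gaussian integration by parts therefore yields
\begin{equation}\label{eq:stein}
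M_0=\E[\partial_qU_0]\le\frac\Lambda\sigma,\qquad\E[(q-s)U_1]=v\,\E[\partial_qU_1]\le\frac{v\Lambda}\sigma .
\end{equation}
Let $\beta=(1-\alpha w)/(\sigma^2+v)>0$. Direct calculation gives
\[
\alpha-\beta=\frac{\alpha/\rho-1}{\sigma^2+v}\ge0,\qquad(\alpha-\beta)v+1-\alpha=\beta\sigma^2 .
\]
Put $Y=\alpha s+\beta(q-s)\sim\N(0,\alpha^2w+\beta^2v)$. By \eqref{eq:stein} and then Lemma~\ref{lem:bobkov},
\begin{align*}
M&=\E[YU_1]+(\alpha-\beta)\,\E[(q-s)U_1]+(1-\alpha)M_0\\
&\le\E[YU_1]+\beta\sigma\,\E I(U_1)\\
&\le\sqrt{\alpha^2w+\beta^2(v+\sigma^2)}\;I(r).
\end{align*}
Since $v+\sigma^2=(1-\rho w)/\rho$, the quantity under the root is
\[
\alpha^2w+\frac{\rho(1-\alpha w)^2}{1-\rho w}=\frac{\rho-2\alpha\rho w+\alpha^2w}{1-\rho w}=R^2 .
\]

\parbold{No fair policy does better when $\alpha<\rho$.}
The set of portfolio fair policies does not depend on $\alpha$. So the previous case, with $\rho$ in place of $\alpha$, gives $\rho M_1+(1-\rho)M_0\le\sqrt\rho\,I(r)$. With \eqref{eq:M0},
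\[
M=\frac\alpha\rho\big(\rho M_1+(1-\rho)M_0\big)+\Big(1-\frac\alpha\rho\Big)M_0\le\sqrt\rho\,I(r).\qedhere
\]
\end{proof}

\propboth*

\begin{proof}
Necessity follows from Theorem~\ref{thm:shared}. For sufficiency, take any $b\ge0$. Apply one cutoff, with rate $r$, to the index $\theta_j+bT+\xi_j$ for students with access and to the index $(1+b\rho)\theta_j+W$ for students without. Here the $\xi_j$ are independent draws by the schools, and
\[
\xi_j\sim\N\big(0,\sigma^2((1+b\rho)^2-1)\big),\qquad W\sim\N\big(0,(1+b)^2+b^2\tau^2-(1+b\rho)^2\big).
\]
In both groups, the index is the sum of a common Gaussian term with variance $(1+b)^2+b^2\tau^2$ and an independent school-specific Gaussian term with variance $\sigma^2(1+b\rho)^2$. So the policy is portfolio fair. In both groups the index also has covariance $1/\rho+b$ with $\theta_j$. The index and $\theta_j$ thus have the same joint distribution in both groups, so the policy is observably fair.

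The merit is $R(b)\,I(r)$, where
\[
R(b)=\frac{\alpha(1+b)+(1-\alpha)(1+b\rho)}{\sqrt{(1+b)^2+b^2\tau^2+\sigma^2(1+b\rho)^2}} .
\]
We have $R(0)=\sqrt\rho$ and $R'(0)=\sqrt\rho\,(1-\rho)(\alpha-\rho)$. If $\alpha>\rho$, then $R(b)>\sqrt\rho$ for small $b>0$.
\end{proof}

\end{document}
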